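# WHAT DOES LOCAL-GLOBAL UPDATE MIXING LEARN WHEN ITS RATIO MOVES? A SHARP THRESHOLD AT π²

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The personalized federated method LG-Mix combines local and global updates with a ratio that is re-estimated in every round and averaged over its history. Its generalization analysis, however, keeps the ratio constant. We ask how far the learned models can move when the ratio varies in an interval $[a,b]$, and answer this in the kernel regime. Let $\delta=\log(b/a)$ and let $\kappa$ be the condition number. For a common history-averaged ratio, the worst-case distance from the constant-ratio solution grows as a power of $\kappa$, however narrow the interval. The exponent is $\exp(-(\pi^2+o(1))/\delta)$, whereas the standard variable-metric argument bounds it by $O(\delta)$. This gives a sharp transition at $\delta\log\log\kappa=\pi^2$: the relative distance is $O(\delta)$ below it and unbounded above it. The upper bound holds for any number of clients and local steps, and the lower bound needs only two clients. We also prove stability up to a doubly exponential condition number for arbitrary client-specific ratios.

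## 1 INTRODUCTION

Personalized federated learning (PFL) trains one model per client while drawing on the data of the others. With over-parameterized models, every client can fit its own data unaided. The benefit of collaboration then lies in which interpolating models the algorithm selects.

LG-Mix (Jiang et al., 2024) makes this selection without a regularizer. Each client moves by $\lambda$ times its own update plus $1-\lambda$ times the average update. The ratio $\lambda$ is computed from traces of feature matrices and stabilized by a running average. Jiang et al. bound the training error for time-varying ratios. Their generalization bounds rest on the distance of the parameters from initialization, and are derived for a constant ratio.

This leaves a natural question: **if the averaged ratio stays in a narrow interval, does LG-Mix learn nearly the same models as with a constant ratio?** The running average makes this a borderline case. Its increments have order $1/t$, which just fails to be summable. The ratio can therefore take a different value on each time scale, and different time scales fit different parts of the kernel spectrum.

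Write $[a,b]$ for the interval, $\delta=\log(b/a)$, and $\kappa$ for the condition number. We prove three results.

- For a common averaged ratio and small $\delta$, the relative distance from the constant-ratio solution is at most $C\kappa^{\gamma}$, where $\gamma=Ce^{-\pi^2/\delta}$ (Theorem 1).
- Two clients can attain the exponent $C^{-1}\delta e^{-\pi^2/\delta}$ (Theorem 2). Hence no bound independent of $\kappa$ exists, and the constant $\pi^2$ is exact.
- With arbitrary client-specific ratios, the distance stays small until $\kappa$ is doubly exponential in a power of $1/\delta$ (Theorem 3).

## 2 RELATED WORKS

**Mixing in Personalized Federated Learning.** Deng et al. (2020) mix local and global models, while Jiang et al. (2024) mix updates. Labbi et al. (2026) analyze update mixing with a constant ratio for linear stochastic approximation. Each client has a unique solution in their setting, so the selection question does not arise.

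**Implicit Bias and Variable Metrics.** On least squares, a fixed preconditioner selects a minimum-norm interpolant (Gunasekar et al., 2018; Vaswani et al., 2020). For update mixing, the norm is the multi-task norm of Evgeniou & Pontil (2004). For nonlinear dual-space preconditioners, Ghane et al. (2026) bound the distance to the gradient descent solution by a factor at least linear in the condition number.

The closest tool for our problem is variable-metric quasi-Fejér monotonicity (Combettes & Vũ, 2013), which pays for every change of metric. For a running average, it loses a factor $T^{O(\delta)}$ over $T$ rounds. Since training takes about $\kappa\log\kappa$ rounds, this gives $\kappa^{O(\delta)}$. We know of no better earlier bound for this problem, and of no lower bound.

**Sources of the Techniques.** The logarithmic cost of triangular truncation goes back to Kwapień & Pełczyński (1970), and Angelos et al. (1992) found its asymptotic constant $1/\pi$. Lemma 1 is a weighted, dimension-free relative of the square-root perturbation bound of Mathias (1997). Conjugating by a time-dependent square root, as in Lemma 2, is a device from non-autonomous maximal regularity (Arendt et al., 2014). Our example interleaves two bases, as in the weaving of Bemrose et al. (2016).

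## 3 THE DRIFT OF UPDATE MIXING

### 3.1 Update Mixing in the Kernel Regime

There are $N$ clients with positive weights $p_c$ summing to one. The model is linear in its parameters, as in the neural tangent kernel limit (Jacot et al., 2018). Client $c$ has loss $\frac12|X_cw-y_c|^2$, which vanishes at some $w_c^\star$. We translate the common initialization to $0$.

In each round, a client takes $K$ gradient steps of size $\eta$, where $\eta\|X_c\|^2\le1$. Its update is
$$\Delta w_c=-A_c(w_c-w_c^\star),\qquad A_c=I-(I-\eta X_c^TX_c)^K .$$
Here $0\preceq A_c\preceq I$ and $\ker A_c=\ker X_c$. We say that the problem has *condition number at most $\kappa$* if every nonzero eigenvalue of every $A_c$ is at least $1/\kappa$. LG-Mix performs
$$w_c(t+1)=w_c(t)+\lambda_c(t)\Delta w_c(t)+(1-\lambda_c(t))\sum_{c'}p_{c'}\Delta w_{c'}(t).\tag{1}$$

Fix $a_0>0$. All ratios lie in $[a,b]$, where $a_0\le a<b\le1$. Put
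$$\delta=\log(b/a),\qquad \mu=\sqrt{ab}.$$
The constants $C,C_0,\delta_0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $a_0$. The value of $C$ may change between occurrences.

### 3.2 The Constant-Ratio Solution

Stack the client models into $w=(w_c)$ and let $A=\operatorname{diag}(A_c)$. Let $\Pi$ replace each $w_c$ by $\bar w=\sum_cp_cw_c$. Set $\Pi^\perp=I-\Pi$ and $M_\lambda=\Pi+\lambda\Pi^\perp$. Stacked vectors carry the Hilbert norm
$$\|w\|^2=|\bar w|^2+\mu^{-1}\sum_cp_c|w_c-\bar w|^2 .$$
In this norm, $\Pi$ is an orthogonal projection and $H:=M_\mu A$ is self-adjoint. The spectrum of $H$ lies in $\{0\}\cup[\mu/\kappa,1]$.

Let $w^\circ$ be the stacked vector of least norm that fits every client's data, and assume $w^\circ\ne0$. Write $x_t=w(t)-w^\circ$. Then $x_0$ belongs to $\mathcal F:=\operatorname{ran}H=(\ker A)^\perp$.

If all ratios equal $\mu$, then $x_{t+1}=(I-H)x_t$, so $w(t)\to w^\circ$. This is the known minimum-norm bias. For other schedules we define the **drift**
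$$D=\frac{\|w(\infty)-w^\circ\|}{\|w^\circ\|}.$$
It controls the change in predictions. It also gives $\|w(\infty)\|\le(1+D)\|w^\circ\|$, which bounds the distance from initialization.

### 3.3 History-Averaged Ratios

A schedule is *common and averaged* if $\lambda_c(t)=\lambda(t)=\frac1{t+1}\sum_{s\le t}\tilde\lambda(s)$ for raw ratios $\tilde\lambda(s)\in[a,b]$. The raw ratios may depend on the run in any way. Our upper bound uses only
$$\lambda(t)\in[a,b],\qquad|\lambda(t+1)-\lambda(t)|\le\frac{2(b-a)}{t+1},\tag{2}$$
which also holds for the shifted average of Jiang et al.

Let $\mathcal D(\kappa)$ be the supremum of $D$ over all common averaged schedules and all problems of condition number at most $\kappa$. The dimension, $N$ and $K$ are unrestricted.

## 4 DRIFT ANALYSIS

**Theorem 1.** *If $\delta\le\delta_0$ and $C_0e^{-\pi^2/\delta}\le\gamma\le1/8$, then for every $\kappa\ge1$,*
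$$\mathcal D(\kappa)\le\frac{C\,\delta\,\kappa^{\gamma}}{\pi^2-\delta\log(1/\gamma)} .$$

*Proof Sketch.* Parameterize the ratio by $\sigma\in[-1,1]$ and weight the error by $H^\gamma$. Up to a small remainder, the increments of LG-Mix equal those of a constant-ratio run, multiplied by a matrix $U(\sigma_t)$. This matrix changes with $\sigma$ at relative speed about $\frac{\delta}{4\pi}\log\frac1\gamma$. Wirtinger's inequality shows that the increments cannot cancel while this speed is below $\pi/4$. Appendix B gives the full proof.

**Theorem 2.** *If $\delta\le1$, then for every $\kappa\ge1$,*
$$1+\mathcal D(\kappa)\ge C^{-1}e^{-\pi^2/(2\delta)}\,\kappa^{\gamma_-},\qquad\gamma_-=C^{-1}\delta\,e^{-\pi^2/\delta}.$$
*Two equally weighted clients with one local step suffice.*

The instance is described in Section 5 and analyzed in Appendix C.

**Corollary 1.** *For $\delta\le\delta_0$,*
$$C^{-1}\delta e^{-\pi^2/\delta}\le\liminf_{\kappa\to\infty}\frac{\log\mathcal D(\kappa)}{\log\kappa}\le\limsup_{\kappa\to\infty}\frac{\log\mathcal D(\kappa)}{\log\kappa}\le C_0e^{-\pi^2/\delta}.$$
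*Suppose next that $\delta\to0$ and $\kappa\to\infty$, with $\delta\log\log\kappa\to\vartheta$. Then $\mathcal D(\kappa)=O_\vartheta(\delta)$ if $\vartheta<\pi^2$, and $\mathcal D(\kappa)\to\infty$ if $\vartheta>\pi^2$.*

*Proof.* The first claim is immediate from the theorems. For $\vartheta<\pi^2$, take $\gamma=1/\log\kappa$ in Theorem 1. For $\vartheta>\pi^2$, the quantity $\gamma_-\log\kappa$ grows exponentially in $1/\delta$, so it dominates $\pi^2/(2\delta)$. □

The last theorem, proved in Appendix D, requires neither a common ratio nor averaging.

**Theorem 3.** *Let $\lambda_c(t)\in[a,b]$ be arbitrary. Put $\ell=\log\log(16\kappa)$ and $\nu=\min\{\sqrt N,\ell\}$. If $\delta\nu\ell\le\delta_0$, then (1) converges to models that fit all the data, and $D\le C\delta\nu$.*

**Discussion on the drift results.** The growth exponent is positive, yet smaller than every power of $\delta$. An expansion of it to any finite order in $\delta$ would therefore give zero.

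For a fixed number of clients, Theorems 2 and 3 show that the critical value of $\log\log\kappa$ remains of order $1/\delta$ for arbitrary schedules. Uniformly in $N$, it is at least of order $\delta^{-1/2}$.

## 5 A TWO-CLIENT INSTANCE

For $j\in\mathbb Z$, let $\phi_j(x)=\operatorname{sinc}(x-j/2)\in L^2(\mathbb R)$, where $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. Then $\langle\phi_i,\phi_j\rangle=\operatorname{sinc}((i-j)/2)$. Client 1 owns the odd indices and client 2 owns the even ones, so each client's features are orthonormal. Take $p_1=p_2=\frac12$ and $K=\eta=1$.

**Data.** The training inputs are $\sqrt{h_j}\,\phi_j$ for $-m<j\le n$, where $h_j=\rho^{-\max(j,0)}$. The label is $-\sqrt{h_1}$ at $j=1$ and zero elsewhere. Here $m$ is large and $\rho$ is the fourth power of a large integer. Training stays in the finite-dimensional span of the inputs, and $\kappa=\rho^n$.

**Schedule.** Put $t_0=0$, $t_j=\rho^{j+1/4}$ for $1\le j<n$, and $t_n=\infty$. Sample $j$ is fitted during the epoch $[t_{j-1},t_j)$. In that epoch the raw ratio is $\lambda_j$, which equals $\lambda_o$ for odd $j$ and $\lambda_e$ for even $j$. We choose the order of $\{\lambda_o,\lambda_e\}=\{a,b\}$ so that
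$$\Big|\sin\frac{\pi\log\lambda_o}{2\delta}\Big|\ge\frac1{\sqrt2}.\tag{3}$$
This is possible because the two candidate angles differ by $\pi/2$.

**Mechanism.** Write the residuals as a power series in $z$. Fitting sample $j$ at ratio $\lambda$ subtracts approximately a multiple of $z^jd_\lambda(z)$, where
$$d_\lambda(z)=\exp\Big(-\frac{\log\lambda}{\pi}\arctan z\Big).$$
For a constant ratio this is stable, since $1/d_\lambda$ is bounded in the unit disk. Alternating the ratio gives a $2\times2$ system with determinant
$$\Omega(z)=2\cosh\Big(\frac\delta\pi\arctan z\Big).$$
This determinant vanishes at $z=i\tanh(\pi^2/2\delta)$, just inside the disk. The zero forces the predictions at unseen inputs to grow geometrically in $n$, although the training loss decreases monotonically to zero.

## 6 CONCLUSION

A moving ratio can change what LG-Mix learns by an unbounded factor, even after history averaging. For a common averaged ratio, this first becomes possible at $\kappa=\exp\exp((\pi^2+o(1))/\delta)$. Below that scale, the learned models are within relative distance $O(\delta)$ of the multi-task kernel interpolant. This justifies the constant-ratio idealization in the kernel regime and locates the point where it fails.

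## APPENDIX A NOTATION

| Notation | Description |
|---|---|
| $\delta,\ \mu$ | $\log(b/a)$ and $\sqrt{ab}$ |
| $H$ | constant-ratio operator $M_\mu A$ |
| $\mathcal F,\ P$ | range of $H$ and the orthogonal projection onto it |
| $x_t$ | error $w(t)-w^\circ$ |
| $\tau$ | $t+1$ |

Symbols introduced within an appendix are local to it.

## APPENDIX B THE UPPER BOUND

### B.1 Formulation

Put $\varepsilon=\delta/4$ and write $\lambda(t)=\mu e^{2\varepsilon\sigma_t}$. By (2), we have $\sigma_t\in[-1,1]$ and $|\sigma_{t+1}-\sigma_t|\le C/\tau$. With $g_t=Hx_t$ and $J=\Pi^\perp-\Pi$, recursion (1) reads
$$x_t-x_{t+1}=g_t+(e^{2\varepsilon\sigma_t}-1)\Pi^\perp g_t=e^{\varepsilon\sigma_t}e^{\varepsilon\sigma_tJ}Hx_t.\tag{4}$$

Negative powers of $H$ are taken on $\mathcal F$. On that space, define the positive definite operators
$$B_\sigma=H^{1/2}e^{\varepsilon\sigma J}H^{1/2},\qquad S_\sigma=B_\sigma^{1/2}.$$
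A prime denotes $\partial_\sigma$. Since $J$ is a self-adjoint involution,
$$-\varepsilon B_\sigma\preceq B'_\sigma\preceq\varepsilon B_\sigma,\qquad e^{-\varepsilon}H\preceq B_\sigma\preceq e^\varepsilon H .$$
Operator monotonicity of $u\mapsto u^{2\theta}$ (the Löwner–Heinz inequality) then gives
$$\|H^\theta B_\sigma^{-\theta}\|,\ \|B_\sigma^\theta H^{-\theta}\|\le e^{\varepsilon\theta}\qquad(0\le\theta\le\tfrac12).\tag{5}$$

The vector $y_t=H^{1/2}x_t$ satisfies $y_{t+1}=(I-e^{\varepsilon\sigma_t}B_{\sigma_t})y_t$. The eigenvalues of $e^{\varepsilon\sigma_t}B_{\sigma_t}$ are the nonzero eigenvalues of $M_{\lambda(t)}A$, so they lie in $[a/\kappa,1]$. Thus $y_t$ decays geometrically, $x_\infty$ exists, and $Px_\infty=0$.

Set $\alpha_t=S_{\sigma_t}y_t$ and $U(\sigma)=H^{\gamma-1/2}S_\sigma H^{-\gamma}$. Then $U(0)=I$ and
$$H^\gamma P(x_t-x_{t+1})=e^{\varepsilon\sigma_t}\,U(\sigma_t)\,H^\gamma\alpha_t.\tag{6}$$
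We measure sequences by $\|f\|_w=\sup_{\|z\|=1}\sum_t|\langle z,f_t\rangle|$, which dominates $\|\sum_tf_t\|$.

### B.2 Useful Lemmas

The first lemma bounds the speed of the square root.

**Lemma 1.** *For $0<\theta\le1/4$,*
$$\|H^\theta S_\sigma^{-1}S_\sigma'H^{-\theta}\|\le\varepsilon\Big(\frac1\pi\log\frac1\theta+C\Big).$$

*Proof.* Differentiating $S^2=B$ gives $SS'+S'S=SXS$ with $\|X\|\le\varepsilon$. In an eigenbasis of $S$, with eigenvalues $s_i$,
$$(B^\theta S^{-1}S'B^{-\theta})_{ij}=\frac{(s_i/s_j)^{2\theta}}{1+s_i/s_j}X_{ij}.$$
Mellin inversion of $\int_0^\infty u^{z-1}(1+u)^{-1}du=\pi/\sin\pi z$ therefore yields
$$B^\theta S^{-1}S'B^{-\theta}=\frac12\int_{\mathbb R}\frac{S^{-i\xi}XS^{i\xi}}{\sin\pi(2\theta+i\xi)}\,d\xi .$$
The denominator has modulus at least $\max\{4\theta,\sinh\pi|\xi|\}$. Splitting the integral at $|\xi|=\theta$ and $|\xi|=1$ bounds the norm by $\varepsilon(\frac1\pi\log\frac1\theta+1)$.

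By (5), replacing $B^{\pm\theta}$ with $H^{\pm\theta}$ costs a factor $e^{2\varepsilon\theta}$. This is absorbed in $C$ because $\theta\log(1/\theta)$ is bounded. □

The second lemma compares the run with a constant-ratio run from an unknown starting point. It is the only place where averaging is used.

**Lemma 2.** *If $\delta\le\delta_0$ and $0<\gamma\le1/8$, there is $v\in\mathcal F$ such that*
$$H^\gamma\alpha_t=H(I-H)^tv+e_t,\qquad\|e\|_w\le C\varepsilon\|v\|.$$

*Proof.* We have $\alpha_{t+1}=S_{\sigma_{t+1}}S_{\sigma_t}^{-1}(I-e^{\varepsilon\sigma_t}B_{\sigma_t})\alpha_t$. Hence
$$\alpha_{t+1}=(I-H)\alpha_t+H^{1/2}f^{(1)}_t+\tau^{-1}H^{1/4}f^{(2)}_t,\tag{7}$$
where
$$f_t^{(1)}=H^{-1/2}(H-e^{\varepsilon\sigma_t}B_{\sigma_t})\alpha_t,$$
$$f_t^{(2)}=\tau H^{-1/4}(S_{\sigma_{t+1}}S_{\sigma_t}^{-1}-I)(I-e^{\varepsilon\sigma_t}B_{\sigma_t})\alpha_t .$$
The comparison of $B_\sigma$ with $H$ gives $\|f^{(1)}_t\|\le C\varepsilon\|H^{1/2}\alpha_t\|$.

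Taking adjoints in Lemma 1 at $\theta=1/4$ gives $\|H^{-1/4}S'S^{-1}H^{1/4}\|\le C\varepsilon$. By Grönwall's inequality,
$$\|H^{-1/4}S_{\sigma_{t+1}}S_{\sigma_t}^{-1}H^{1/4}-I\|\le C\varepsilon/\tau .$$
Also $\|H^{-1/4}(I-e^{\varepsilon\sigma_t}B_{\sigma_t})H^{1/4}\|\le C$ by (5). Thus $\|f_t^{(2)}\|\le C\varepsilon\|H^{-1/4}\alpha_t\|$.

Define the norm
$$\mathcal N(\alpha)^2=\sum_t\Big(\tau^{2-2\gamma}\|H^{1/2}\alpha_t\|^2+\tau^{1/2-2\gamma}\|H^{-1/4}\alpha_t\|^2\Big).$$
It is finite by geometric decay. On an eigenvector of $H$ with eigenvalue $h$, its weight is $\omega_t=\tau^{1-2\gamma}(\tau h+(\tau h)^{-1/2})$.

*A scalar estimate.* Let $\xi$ solve $\xi_{t+1}=(1-h)\xi_t+f_t$ and vanish at $t_h=\lfloor1/(2h)\rfloor$. We claim that
$$\sum_t\omega_t\xi_t^2\le C\sum_t\omega_t\Big(\frac{\tau}{1+\tau h}\Big)^2f_t^2.\tag{8}$$

For $t<t_h$, we have $|\xi_t|\le2\sum_{t\le s<t_h}|f_s|$, and $\omega_t$ is comparable to the increasing weight $h^{-1/2}\tau^{1/2-2\gamma}$. The dual Hardy inequality $\sum_t(\sum_{s\ge t}b_s/(s+1))^2\le4\sum_sb_s^2$ handles this range.

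For $t>s\ge t_h$, we have $(\omega_t/\omega_s)^{1/2}\le C(1+h(t-s))$. Moreover $\sum_{u\ge1}(1+hu)(1-h)^{u-1}\le C/h$, and $\tau/(1+\tau h)\asymp1/h$ in this range. Young's convolution inequality completes the proof of (8).

*Decomposition.* Apply (8) in each eigendirection, with the forcing of (7). We obtain a solution $\tilde\alpha$ of (7) satisfying
$$\mathcal N(\tilde\alpha)^2\le C\sum_t\Big(\tau^{2-2\gamma}\|f^{(1)}_t\|^2+\tau^{1/2-2\gamma}\|f_t^{(2)}\|^2\Big)\le C\varepsilon^2\mathcal N(\alpha)^2 .$$
The difference $\alpha-\tilde\alpha$ solves the homogeneous recursion, so it equals $H^{1-\gamma}(I-H)^tv$ for some $v$. Its $\mathcal N$-norm is at most $C\|v\|$, because $\sum_t\omega_th^{2-2\gamma}(1-h)^{2t}\le C$. For small $\varepsilon$, it follows that $\mathcal N(\tilde\alpha)\le C\varepsilon\|v\|$.

Finally,
$$\sum_t h^{2\gamma}/\omega_t\le\sum_th\min\{(\tau h)^{-1/2},(\tau h)^{-7/4}\}\le C .$$
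Cauchy–Schwarz, first in $t$ and then over eigendirections, gives $\|H^\gamma\tilde\alpha\|_w\le C\mathcal N(\tilde\alpha)$. Take $e=H^\gamma\tilde\alpha$. □

The third lemma rules out cancellation.

**Lemma 3.** *Suppose $\|U^{-1}U'\|\le\Theta<\pi/4$ on $[-1,1]$. Then $L=\sum_tU(\sigma_t)H(I-H)^t$ is invertible on $\mathcal F$, and*
$$\|L^{-1}\|\le\frac{e^\Theta}{1-4\Theta/\pi}.$$

*Proof.* Fix $z\in\mathcal F$ and put $m(\sigma)=U(\sigma)^*z$. Then $m(0)=z$ and $\|m'\|\le\Theta\|m\|$, so $\|m(\sigma)\|\ge e^{-\Theta}\|z\|$.

In a real orthonormal eigenbasis of $H$,
$$(L^*z)_i=\sum_th_i(1-h_i)^tm_i(\sigma_t).$$
This is an average of values of the continuous function $m_i$. It therefore equals $m_i(\xi_i)$ for some $\xi_i\in[-1,1]$.

Wirtinger's inequality states that $\|f\|_{L^2}\le\frac{2l}{\pi}\|f'\|_{L^2}$ when $f$ vanishes at one end of an interval of length $l$. Apply it to $m_i-m_i(\xi_i)$ on both sides of $\xi_i$, and sum the squares over $i$. This gives
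$$\|m-L^*z\|_{L^2(-1,1)}\le\frac4\pi\|m'\|_{L^2}\le\frac{4\Theta}\pi\|m\|_{L^2}.$$
Hence $\sqrt2\|L^*z\|\ge(1-4\Theta/\pi)\|m\|_{L^2}\ge\sqrt2(1-4\Theta/\pi)e^{-\Theta}\|z\|$. Since $\mathcal F$ is finite-dimensional, the claim follows. □

### B.3 Proof of Theorem 1

Put $\Gamma=1-\pi^{-2}\delta\log(1/\gamma)$, so that $\Gamma\ge\pi^{-2}\delta\log C_0$. Since $U^{-1}U'=H^\gamma S^{-1}S'H^{-\gamma}$, Lemma 1 provides a bound $\Theta$ with
$$1-4\Theta/\pi\ge\Gamma-C\delta\ge\Gamma/2$$
when $C_0$ is large. In particular, $U$ and $U'$ are bounded.

The representation $U(\sigma_t)=U(-1)+\int_{-1}^1\mathbb 1[s<\sigma_t]\,U'(s)\,ds$ shows that
$$\|(U(\sigma_t)f_t)_t\|_w\le C\|f\|_w.\tag{9}$$
Diagonalizing $H$ also shows that $\|(H(I-H)^tv)_t\|_w\le\|v\|$.

Sum (6) over $t$. By Lemma 2 and (9),
$$H^\gamma x_0=Lv+O(\varepsilon\|v\|).$$
Lemma 3 gives $\|x_0\|\ge(C^{-1}\Gamma-C\varepsilon)\|v\|$. For large $C_0$, we obtain $\|v\|\le C\|x_0\|/\Gamma$. Using (6) and (9) again,
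$$\|(P(x_t-x_{t+1}))_t\|_w\le C\|H^{-\gamma}\|\,\|v\|\le C\kappa^\gamma\|x_0\|/\Gamma .$$
By (4) and $Pg_t=g_t$, the left side is at least $(1-C\varepsilon)\|g\|_w$.

Finally, apply $I-P$ to (4) and sum over $t$:
$$x_\infty=-(I-P)\Pi^\perp\sum_t(e^{2\varepsilon\sigma_t}-1)g_t .$$
Therefore $\|x_\infty\|\le C\delta\|g\|_w\le C\delta\kappa^\gamma\|x_0\|/\Gamma$. □

## APPENDIX C THE LOWER BOUND

### C.1 Setup

Use the instance of Section 5, and put $h_j=0$ outside the training set. Let $c(j)$ be the owner of index $j$. For all $j\in\mathbb Z$, define
$$r_j(t)=\mathbb 1[j=1]+\langle\phi_j,w_{c(j)}(t)\rangle,\qquad g_j(t)=h_jr_j(t).$$
For $j>n$, the number $r_j$ is a prediction at an unseen input. Sequences carry the $\ell^2$ norm, and we identify $(f_j)$ with $\sum_jf_jz^j$.

Recursion (1) becomes
$$r(t+1)=r(t)-T_{\lambda(t)}g(t),\qquad(T_\lambda)_{ij}=\lambda\mathbb 1[i=j]+\tfrac{1-\lambda}2\operatorname{sinc}\tfrac{i-j}2 .$$
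On the unit circle, $T_\lambda$ multiplies by $1$ where $\operatorname{Re}z>0$ and by $\lambda$ where $\operatorname{Re}z<0$. On these two arcs, $\operatorname{Re}\arctan z=\pm\pi/4$. The multiplier therefore equals
$$\lambda^{1/2}d_\lambda(z)\,d_\lambda(1/z).\tag{10}$$
In the disk, $|d_\lambda^{\pm1}|\le\lambda^{-1/4}$, $d_\lambda(0)=1$, and $d_\lambda(-z)=1/d_\lambda(z)$.

Let $V=\sum_jh_jr_j^2$. Since $aI\preceq T_\lambda\preceq I$ and $h_j\le1$,
$$V(t+1)\le V(t)-a\|g(t)\|^2.\tag{11}$$
In particular, $V(t)\to0$ geometrically.

For $1\le j\le n$, put $\alpha_j=r_j(t_{j-1})$ and $u_j=(V(t_{j-1})/h_j)^{1/2}$. Put $u_{n+1}=0$. Let $Z_j$ be the part of $r(t_j)$ with indices above $j$. Then $Z_0=z$, $u_1=\alpha_1=1$, and $|\alpha_j|\le u_j$. Write $\zeta=\rho^{-1/4}$.

### C.2 One Epoch

**Lemma 4.** *Suppose $\rho\ge C$ and $m$ is sufficiently large in terms of $a,b,\rho$. For $1\le j\le n$,*
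$$Z_j=Z_{j-1}-\alpha_jz^jd_{\lambda_j}+E_j,\qquad\|E_j\|\le C\zeta(u_j+u_{j+1}),\tag{12}$$
*where $E_j$ is supported on indices above $j$. Moreover,*
$$u_{j+1}\le2\|Z_j\|+\zeta u_j.\tag{13}$$

*Proof.* Write $T=T_{\lambda_j}$. Let $G$ be the sum of $g(t)$ over epoch $j$, and let $R$ project onto the indices in $(-m,j]$. The symbol $\approx$ will denote equality up to an error of norm $C\zeta(u_j+u_{j+1})$.

In epoch $j$, the averaged ratio satisfies $|\lambda(t)-\lambda_j|\le t_{j-1}/\tau$. By Cauchy–Schwarz and (11),
$$\sum_{t_{j-1}\le t<t_j}|\lambda(t)-\lambda_j|\,\|g(t)\|\le\big(t_{j-1}V(t_{j-1})/a\big)^{1/2}\le C\zeta u_j .$$
For $j<n$, we have $\|G-RG\|\le t_j(h_{j+1}V(t_{j-1}))^{1/2}=\zeta u_j$. For $j=n$, we have $G=RG$. Thus
$$r(t_{j-1})-r(t_j)\approx TRG.\tag{14}$$

The training weights at indices below $j$ are at least $\rho h_j$, so $Rr(t_{j-1})\approx\alpha_jz^j$. Also $\|Rr(t_j)\|\le\rho^{-1/2}u_{j+1}$. Hence $RTRG\approx\alpha_jz^j$.

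Consider $\hat G=\lambda_j^{-1/2}z^j/d_{\lambda_j}(1/z)$. It is supported on indices at most $j$, and $T\hat G=z^jd_{\lambda_j}$ by (10). The coefficients of $1/d_a$ and $1/d_b$ are square summable. We can therefore choose $m$ so that $\|\hat G-R\hat G\|\le\zeta$ for all $j\ge1$.

It follows that $RTR(G-\alpha_j\hat G)\approx0$. Since $RTR\succeq aR$, we get $RG\approx\alpha_j\hat G$. Substituting in (14) and restricting to indices above $j$ proves (12).

For (13), we may assume $j<n$. Put $V_+=\sum_{i>j}h_ir_i^2$, so that $\|g\|^2\ge h_j(V-V_+)$.

If $V_+\le V/2$ throughout the epoch, then (11) gives
$$u_{j+1}^2\le\rho\,e^{-a\rho^{1/4}/4}u_j^2\le\zeta^2u_j^2 .$$

Otherwise, $V_+(t)>V(t)/2$ at some time $t$ in the epoch. Between $t$ and $t_j$, the quantity $V_+^{1/2}$ changes by at most
$$h_{j+1}^{1/2}\sum_{t\le s<t_j}\|g(s)\|\le\big(h_{j+1}t_jV(t)/a\big)^{1/2}\le V(t)^{1/2}/5 .$$
Therefore $V(t_j)\le V(t)\le4V_+(t_j)\le4h_{j+1}\|Z_j\|^2$. In both cases (13) holds. □

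### C.3 Proof of Theorem 2

Put
$$r_*=\tanh\frac{\pi^2}{2\delta},\qquad q=\sqrt{r_*},\qquad\beta=1-q\asymp e^{-\pi^2/\delta}.$$
Let $\|f\|_q^2=\sum_jq^{2j}f_j^2$. This is the mean of $|f|^2$ on the circle $|z|=q$.

**Accumulated error.** Define $E=\sum_jE_j$ and $\mathcal E=\|(\|E_j\|)_j\|_q$. By (12), $\mathcal E\le C\zeta\|u\|_q$. Since $Z_0$ has no coefficient above index $1$, summing (12) gives
$$\|Z_j\|\le\sum_{k\le j}(C|\alpha_k|+\|E_k\|)\qquad(j\ge1).$$
Together with (13) and Young's inequality, this yields $\|u\|_q\le C\beta^{-1}(\|\alpha\|_q+\mathcal E)$. Young's inequality also gives $\|E\|_q\le\beta^{-1}\mathcal E$. When $\zeta/\beta$ is small, we conclude that
$$\|E\|_q\le C\zeta\beta^{-2}\|\alpha\|_q.\tag{15}$$

**The two-by-two system.** Split $\sum_j\alpha_jz^j$ into its odd and even parts $\alpha_o,\alpha_e$. Write $d_o,d_e$ for $d_{\lambda_o},d_{\lambda_e}$. Summing (12) gives
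$$F:=d_o\alpha_o+d_e\alpha_e=z-Z_n+E .$$
Since $d_o(z)d_e(-z)+d_o(-z)d_e(z)=\Omega(z)$, we obtain
$$\begin{aligned}\Omega\alpha_o&=d_e(-z)F(z)-d_e(z)F(-z),\\ \Omega\alpha_e&=d_o(-z)F(z)+d_o(z)F(-z).\end{aligned}\tag{16}$$

We next bound $\Omega$ from below on $|z|=q$. There,
$$|\arctan z|\le\operatorname{artanh}q\le\frac{\pi^2}{2\delta}+\frac12\log2,$$
so $\xi=\frac\delta\pi\arctan z$ satisfies $|\operatorname{Im}\xi|\le\pi$. The identity $|\cosh(x+iy)|^2=\sinh^2x+\cos^2y$ then gives $|\cosh\xi|\ge\frac2\pi\operatorname{dist}(\xi,\pm i\pi/2)$.

The function $\tan$ is $2$-Lipschitz on the strip $|\operatorname{Re}(\cdot)|<\pi/4$, so this distance is at least $\frac{\delta}{2\pi}(q-r_*)$. Hence $|\Omega|\ge C^{-1}\delta\beta$. By (15) and (16),
$$\|E\|_q\le C\zeta\delta^{-1}\beta^{-3}\|F\|_q.\tag{17}$$

**The zero inside the disk.** Let $z_0=ir_*$, and define
$$\Lambda(f)=d_o(-z_0)f(z_0)+d_o(z_0)f(-z_0).$$
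Since $\Omega(z_0)=0$, equation (16) gives $\Lambda(F)=0$. On the other hand, $d_o(\pm z_0)=\exp(\mp i\pi\log\lambda_o/(2\delta))$. Thus (3) gives $|\Lambda(z)|\ge\sqrt2\,r_*\ge1$.

By Cauchy–Schwarz,
$$|\Lambda(f)|\le2(1-r_*^2/q^2)^{-1/2}\|f\|_q\le2\beta^{-1/2}\|f\|_q .$$
Consequently $Y:=\|F-z\|_q\ge\beta^{1/2}/2$, and $\|F\|_q\le1+Y\le3\beta^{-1/2}Y$.

Choose $\zeta$ comparable to a sufficiently small multiple of $\delta\beta^{7/2}$. Then $\log\rho\le C/\delta$, and (17) gives $\|E\|_q\le Y/2$. Since $F-z=E-Z_n$, it follows that $\|Z_n\|_q\ge\beta^{1/2}/4$. All indices of $Z_n$ exceed $n$, so
$$\|Z_n\|\ge\tfrac14\beta^{1/2}q^{-n}.$$

**Conclusion.** Bessel's inequality for each client gives $\|Z_n\|^2\le2\|w(\infty)\|^2$. The pair $(-\phi_1,0)$ fits the data, so $\|w^\circ\|\le C$. Therefore $1+D\ge C^{-1}\beta^{1/2}q^{-n}$.

Take $n=\lfloor\log\kappa/\log\rho\rfloor$. If $n=0$, the same bound on $1+\mathcal D(\kappa)$ is trivial. The theorem follows from $\log\rho\le C/\delta$ and $\log(1/q)=\operatorname{artanh}(e^{-\pi^2/\delta})\ge e^{-\pi^2/\delta}$. □

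## APPENDIX D CLIENT-SPECIFIC RATIOS

### D.1 A Forced Recursion

For $k\ge0$, let $I_k=\{t:2^k\le t+1<2^{k+1}\}$. For scalar sequences $\varphi$ and vector sequences $f$, define
$$[\varphi]=\sup_k\Big(2^{-k}\sum_{t\in I_k}\varphi_t^2\Big)^{1/2},\qquad\|f\|_\diamond=\sup_{[\varphi]\le1}\Big\|\sum_t\varphi_tf_t\Big\|,$$
where the last supremum is over finitely supported $\varphi$. Note that $[\varphi]\le1$ implies $\sum_{I_k}|\varphi_t|\le2^k$.

**Lemma 5.** *Let $B$ be self-adjoint with spectrum in $\{0\}\cup[2^{-n},1]$, where $n\ge1$. If $x_{t+1}=(I-B)x_t-f_t$ and $f$ is finitely supported, then*
$$\|Bx\|_\diamond\le C\|x_0\|+C\log(2n)\|f\|_\diamond .$$

*Proof.* Projecting onto the range of $B$, we may assume that $B$ is invertible.

*Step 1: a multiplier bound.* Let $\psi(h)=(\psi_s(h))_{s\ge0}$ be a sequence of polynomials with $[\psi(1)]\le C$. Suppose also that
$$\Big[\sum_{i=1}^n\epsilon_ih_i\psi'(h_i)\Big]\le C\quad\text{for all }|\epsilon_i|\le1,\ h_i=v2^{-i},\ v\in[1,2].\tag{18}$$
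We claim that $\|\sum_s\psi_s(B)f_s\|\le C\log(2n)\|f\|_\diamond$.

Let $Q_i=\mathbb 1[B<h_i]$ and $z_i=\sum_sh_i\psi_s'(h_i)f_s$. The fundamental theorem of calculus gives
$$\sum_s\psi_s(B)f_s=\sum_s\psi_s(1)f_s-\int_1^2\sum_iQ_iz_i\,\frac{dv}v .$$
Put $Q_{n+1}=0$ and $R_j=Q_j-Q_{j+1}$. The $R_j$ are mutually orthogonal projections, and $\sum_iQ_iz_i=\sum_{i\le j}R_jz_i$.

We use the Rademacher–Menshov decomposition. Repeated bisection splits the triangle $i\le j$ into $O(\log 2n)$ layers. Each layer consists of rectangles $\mathcal I_l\times\mathcal J_l$, with the $\mathcal I_l$ disjoint and the $\mathcal J_l$ disjoint. For independent random signs $\epsilon_l$, one layer contributes
$$\mathbb E\Big(\sum_l\epsilon_l\sum_{j\in\mathcal J_l}R_j\Big)\Big(\sum_l\epsilon_l\sum_{i\in\mathcal I_l}z_i\Big).$$
The first factor is a contraction, and the second has norm at most $C\|f\|_\diamond$ by (18). This proves the claim.

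*Step 2: reduction to Step 1.* Fix a finitely supported $\varphi$ with $[\varphi]\le1$. Put $m_s(h)=\sum_{t>s}\varphi_th(1-h)^{t-s-1}$. Then
$$\sum_t\varphi_tBx_t=m_{-1}(B)x_0-\sum_{s\ge0}m_s(B)f_s .$$
Summing over the blocks $I_k$ gives $|m_{-1}|\le C$. Write
$$m_s(h)=m_{-1}(h)(1-h)^{s+1}+\psi_s(h).$$
The sequence $(1-h)^{s+1}$ satisfies the hypotheses of Step 1, because $\sum_i(s+1)h_i(1-h_i)^s\le C$. Also $\psi_s(1)=\varphi_{s+1}$. It remains to verify (18) for $\psi$.

*Step 3: verification.* Let $k_u(h)=h\,\partial_h(h(1-h)^u)$. Then
$$h\psi_s'(h)=\sum_{t>s}\varphi_tk_{t-s-1}(h)-\sum_{t\ge0}\varphi_tk_{t+s+1}(h),$$
and
$$|k_u|\le Che^{-hu/2},\qquad|k_{u+1}-k_u|\le Ch^2e^{-hu/2}.$$
Fix a block $I_l$ and let $s\in I_l$. Call $t$ *near* if $t+1<2^{l+2}$, and *far* otherwise. There are three contributions to (18).

- The near terms of the first sum form a convolution with symbol $\sum_i\epsilon_ih_i(1-z)/(1-(1-h_i)z)^2$. This symbol is bounded on $|z|=1$, since $|1-(1-h)z|\ge\max\{h,|1-z|/2\}$. By Plancherel, their mean square on $I_l$ is at most $C$.
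- The near terms of the second sum are bounded by $C\sum_i2^lh_ie^{-2^lh_i/2}\le C$.
- For far $t$, we have $t-s-1\ge(t+1)/2$. Hence $\sum_i|k_{t-s-1}(h_i)-k_{t+s+1}(h_i)|\le C2^l/(t+1)^2$. Summing against $|\varphi_t|$ gives at most $C$.

This proves (18) and the lemma. □

### D.2 Proof of Theorem 3

Put $G_c=A_cx_c$, $\bar G=\sum_cp_cG_c$, and $f_c=(\lambda_c-\mu)(G_c-\bar G)$. Recursion (1) has the two equivalent forms
$$x_{t+1}=(I-H)x_t-f_t,\tag{19}$$
$$x_c(t+1)=(I-\mu A_c)x_c(t)-(1-\mu)\bar G(t)-f_c(t).\tag{20}$$

Truncate $G$ and $f$ at a finite horizon. Lemma 5 applies to the truncated sequences because the recursions are causal. Define $\mathcal M(G)=(\sum_cp_c\|G_c\|_\diamond^2)^{1/2}$. The definitions give
$$\|f\|_\diamond\le C\mathcal M(f),\qquad\mathcal M(f)\le2\delta\mathcal M(G),$$
$$\|\bar G\|_\diamond\le\|G\|_\diamond,\qquad\mathcal M(G)\le\sqrt N\|G\|_\diamond .$$

Since $Hx=M_\mu G$, Lemma 5 applied to (19) gives
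$$\|G\|_\diamond\le C\big(\|x_0\|+\ell\mathcal M(f)\big).$$
Applying it to (20) for each client gives
$$\mathcal M(G)\le C\|x_0\|+C\ell\big(\|G\|_\diamond+\mathcal M(f)\big).$$
Using the better of the two bounds on $\mathcal M(G)$, we obtain
$$\mathcal M(f)\le2\delta\mathcal M(G)\le C\delta\nu\big(\|x_0\|+\ell\mathcal M(f)\big).$$
When $\delta\nu\ell$ is small, this implies $\mathcal M(f)\le C\delta\nu\|x_0\|$, uniformly in the horizon.

Testing against sign sequences shows that every coordinate of $G$ and $f$ is absolutely summable. Hence $x_t$ converges and $Ax_\infty=0$. By (19), $x_\infty=-(I-P)\sum_tf_t$. Therefore $\|x_\infty\|\le C\delta\nu\|x_0\|$. □

## APPENDIX E DISCUSSIONS

The results concern fixed features, squared loss and exact local gradients. They do not cover feature learning. We report no experiments and have not tracked the numerical values of $C$, $C_0$ and $\delta_0$.

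The upper bounds hold path by path, so they apply to any rule that produces ratios in $[a,b]$, subject to the stated conditions. The lower bound uses a prescribed raw schedule. It shows that a narrow range and history averaging cannot by themselves guarantee bounded drift. We do not claim that the trace rule of LG-Mix generates this schedule.

Three quantitative gaps remain. The exponents in Theorems 1 and 2 differ by a factor of order $\delta$. For client-specific ratios, the constant that replaces $\pi^2$ is unknown. For client-specific ratios with unboundedly many clients, we know only that the critical value of $\log\log\kappa$ has order between $\delta^{-1/2}$ and $\delta^{-1}$.
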